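# Tight Guarantees for Fixed-Price Policies with Reusable Resources under Convex Ambiguity of Service Time Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed-price policy announces its prices in advance and admits every buyer who fits. For a reusable resource with known distributions, such policies are asymptotically optimal. We ask how much of the optimal worst-case revenue they retain when the service time distributions are only known to lie in a compact convex set. Arrival rates are known and time-varying, revenue functions are concave, and acceptance probabilities are known within a factor $\kappa$. For unit-size requests, some fixed-price policy retains a fraction $1/(4\kappa)$, for any capacity, horizon and number of products. With one random draw before the season, the fraction rises to $\sqrt{1+\kappa^2}-\kappa$ as the capacity grows. Both constants are best possible over convex sets. For known demand they equal $1/4$ and $\sqrt2-1$, and the latter is tight even if each product has its own ambiguity set. Without convexity there is no constant guarantee. The policy obtained from the standard robust deterministic approximation can lose a factor logarithmic in the maximum service time, even for Kolmogorov–Wasserstein sets.

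**Keywords:** dynamic pricing; reusable resources; distributional ambiguity; fixed-price policies; robust optimization

## 1 Introduction

Providers of computing and parking capacity sell the same units many times, and often publish their prices ahead of time. A good price depends on how long a buyer will hold a unit, since this determines which later buyers are turned away. The distribution of that time is seldom known exactly.

Simple policies are well understood when the distributions are known. Following Gallego and van Ryzin (1994), prices are usually read off a deterministic approximation; see Levi and Radovanović (2010) and Lei and Jasin (2020) for reusable resources. Besbes et al. (2022), Elmachtoub and Shi (2023) and Balseiro et al. (2023) study one or two prices under stationary demand. For time-varying demand, Rusmevichientong et al. (2020) obtain half of the optimal revenue. Feng et al. (2025) obtain half of the deterministic bound with state-independent thresholds, and a fraction $1-O(\sqrt{\log C/C})$ for capacity $C$. Aminian et al. (2026) sharpen the latter rate.

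Less is known when the service time distributions are unknown. Jia et al. (2024) and Zhang and Cheung (2022) learn them in stationary environments. The greedy policy of Gong et al. (2022) does not need them, but rewards in that model are attached to resources, so capacity need not be saved for better customers.

Doan et al. (2020) introduce the maximin pricing problem studied here. They derive fixed-price policies from a robust deterministic approximation, in which each capacity constraint must hold for every distribution in an ambiguity set. Their guarantee is asymptotic and instance dependent, and comes from planning as if every request stayed for the maximum time. This leaves a question about the policy class itself: *what fraction of the maximin revenue can fixed prices always secure?* To our knowledge, no constant was known.

Our contribution has two parts.

First, we prove constant guarantees for every compact convex ambiguity set, assuming concave revenue functions and acceptance probabilities known within a factor $\kappa$. For unit-size requests, the guarantee is $1/(4\kappa)$ at any capacity (Theorem 1). With one initial random draw, it tends to $\sqrt{1+\kappa^2}-\kappa$ as the capacity grows (Theorem 2). The main idea is to replace the robust capacity constraints by a single one, in which each period is weighted by the revenue that the plan itself earns in it. A fixed point argument shows that this constraint costs nothing relative to the worst known distribution. Imposing all the constraints can cost a logarithmic factor (Proposition 2).

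Second, we show that neither constant can be improved over convex sets, even as the capacity tends to infinity (Theorem 3). Thus convex ambiguity can destroy the asymptotic optimality of every fixed-price policy, but it costs only a constant factor. For nonconvex sets the loss is unbounded (Proposition 4).

Several tools are borrowed. Thinning demand and applying Markov's inequality is standard in contention resolution (Chekuri et al. 2014). The constants $1/4$ and $\sqrt2-1$ also arise in selection problems with pairwise independent inputs (Caragiannis et al. 2021, Gupta et al. 2024). Awasthi et al. (2019) prove logarithmic gaps for static solutions of robust packing problems, and Proposition 2 is in that spirit. Our worst-case instances use the fact that a bounded sequence is nearly constant at most scales (Drucker 2013, Feige et al. 2017).

Section 2 states the model, and Section 3 proves the guarantees. Section 4 treats data-driven ambiguity sets and computation. Section 5 constructs the worst-case instances, and Section 6 concludes.

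## 2 Problem Description and Formulations

We use the scaled model of Doan et al. (2020), in which $\theta=1$ gives the unscaled problem. There are $T$ periods, each made of $\theta$ sub-periods, and $\theta C$ units of one resource, all initially free. Product $i=1,\dots,n$ needs $c_i\in\{1,\dots,C\}$ units, and we put $c=\max_i c_i$.

In each sub-period of period $t$, at most one request arrives. It is for product $i$ with known probability $r_i^t$. It is *willing* to pay a price $p$ with probability $a_i(p)$, and it has a service time $S\in\{1,\dots,\tau\}$ with tail function $\beta_i(u)=\mathbb P(S>u)$. All these draws are independent. A willing request is admitted if it fits. If admitted in period $s$, it pays the price and holds its units until the end of period $s+S-1$. The provider learns $S$ only at departure.

The provider knows only that $\boldsymbol a=(a_i)\in\mathcal U^a$ and $\boldsymbol\beta=(\beta_i)\in\mathcal U^b$. We call $\mathcal U^b$ a *product set* if it has the form $\prod_i\mathcal U_i^b$.

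**Assumption 1.** *There are $\underline{\boldsymbol a}\in\mathcal U^a$ and $\kappa\ge1$ such that $\underline a_i\le a_i\le\kappa\underline a_i$ for all $\boldsymbol a\in\mathcal U^a$ and all $i$. The prices of product $i$ form a compact interval in $[0,\infty)$, on which $\underline a_i$ decreases continuously and strictly to zero. Its inverse $p_i:[0,A_i]\to[0,\infty)$ makes $R_i(x)=x\,p_i(x)$ concave.*

**Assumption 2.** *The set $\mathcal U^b$ is nonempty, compact and convex.*

Known demand corresponds to $\kappa=1$. Affine confidence bands that vanish at the null price satisfy Assumption 1, and the Kolmogorov–Wasserstein sets of Doan et al. (2020) satisfy Assumption 2. In their feasibility rule, a departure frees capacity one period later, unless the stay has maximal length. This is an affine change of $\boldsymbol\beta$, so our guarantees cover that rule too.

A *policy* sets the prices of each period, possibly at random, using all past sales and departures. A *fixed-price policy* uses deterministic prices $p_i^t$ chosen in advance. A *mixed fixed-price policy* draws one fixed-price policy at random before period 1. The maximin revenue is

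$$V_\theta=\sup_{\pi}\ \inf_{\boldsymbol a\in\mathcal U^a,\ \boldsymbol\beta\in\mathcal U^b}\ \mathbb E[\text{revenue of }\pi\text{ under }(\boldsymbol a,\boldsymbol\beta)].$$

Let $F_\theta$ and $M_\theta$ be the same quantity over fixed-price and mixed fixed-price policies, respectively. Then $F_\theta\le M_\theta\le V_\theta$.

## 3 Deterministic Approximation with a Revenue-Weighted Constraint

A *plan* is a vector $x$ of acceptance probabilities $x_i^t\in[0,A_i]$. It defines the fixed-price policy $H(x)$ with prices $p_i(x_i^t)$. Its revenue and relative load in period $t$ are

$$v_t(x)=\sum_i r_i^tR_i(x_i^t),\qquad \ell_t(x,\boldsymbol\beta)=\frac1C\sum_i\sum_{s\le t}c_i\,r_i^s\,x_i^s\,\beta_i(t-s).$$

Write $v=\sum_t v_t$. Concavity and $\sum_i r_i^s\le1$ give, for $q\in[0,1]$,

$$v_t(qx)\ge q\,v_t(x),\qquad |\ell_t(x,\boldsymbol\beta)-\ell_t(x,\boldsymbol\beta')|\le\tau\|\boldsymbol\beta-\boldsymbol\beta'\|_\infty. \tag{1}$$

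### 3.1 An Upper Bound and a Balanced Plan

Define

$$Z(\boldsymbol\beta)=\max\{v(x):\ \ell_t(x,\boldsymbol\beta)\le1\ \text{for all }t\},\qquad Z^*=\inf_{\boldsymbol\beta\in\mathcal U^b}Z(\boldsymbol\beta). \tag{2}$$

The following bound is standard.

**Proposition 1.** *Under Assumption 1, no policy earns more than $\theta Z(\boldsymbol\beta)$ under $(\underline{\boldsymbol a},\boldsymbol\beta)$, even if it is told these distributions. Hence $V_\theta\le\theta Z^*$.*

*Proof.* Let $x_i^t$ be the probability that a request for product $i$ would be admitted, averaged over the sub-periods of period $t$. Service times are independent of admission. Hence the expected occupancy at the end of period $t$, before departures, is $\theta C\ell_t(x,\boldsymbol\beta)$, and $x$ is feasible in (2). By Jensen's inequality, the expected revenue is at most $\theta v(x)$. □

In general, no plan with revenue $Z^*$ is feasible for all distributions. The next lemma finds one that is feasible on a suitable average.

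**Lemma 1.** *Under Assumptions 1 and 2, there is a plan $x^*$ with $v(x^*)\ge Z^*$ and*

$$\sum_t v_t(x^*)\,\ell_t(x^*,\boldsymbol\beta)\le v(x^*)\qquad\text{for all }\boldsymbol\beta\in\mathcal U^b. \tag{3}$$

*Proof.* Let $\Phi(\boldsymbol\beta)$ be the set of optimal plans for $Z(\boldsymbol\beta)$. Let $\Psi(x)$ be the set of maximizers of $\sum_t v_t(x)\ell_t(x,\boldsymbol\beta)$ over $\boldsymbol\beta\in\mathcal U^b$. Both sets are nonempty and convex, because $v$ is concave and $\ell_t$ is linear in each argument. The graph of $\Psi$ is closed by continuity.

To see that the graph of $\Phi$ is closed, let $x^k\in\Phi(\boldsymbol\beta^k)$ and $(x^k,\boldsymbol\beta^k)\to(x,\boldsymbol\beta)$. Then $x$ is feasible for $\boldsymbol\beta$. If $y$ is feasible for $\boldsymbol\beta$ and $q<1$, then by (1) the plan $qy$ is feasible for $\boldsymbol\beta^k$ for all large $k$. So $v(x)\ge qv(y)$, and letting $q\to1$ gives $x\in\Phi(\boldsymbol\beta)$.

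By Kakutani (1941), a correspondence from a nonempty compact convex Euclidean set to itself has a fixed point if it has a closed graph and nonempty convex values. Applying this to $(x,\boldsymbol\beta)\mapsto\Phi(\boldsymbol\beta)\times\Psi(x)$ gives $x^*\in\Phi(\boldsymbol\beta^*)$ and $\boldsymbol\beta^*\in\Psi(x^*)$. Then $v(x^*)=Z(\boldsymbol\beta^*)\ge Z^*$, and for every $\boldsymbol\beta\in\mathcal U^b$,

$$\sum_t v_t(x^*)\ell_t(x^*,\boldsymbol\beta)\le\sum_t v_t(x^*)\ell_t(x^*,\boldsymbol\beta^*)\le v(x^*).\qquad\square$$

### 3.2 Guarantees for Fixed-Price Policies

Consider $H(x)$ and a sub-period of period $t$. Let $N$ be the total size of the earlier willing requests that would still be in service had they all been admitted. Then $N$ bounds the true occupancy and is independent of the current request. It is a sum of independent variables with values in $[0,c]$, and

$$\mathbb E N\le\kappa\,\theta C\,\ell_t(x,\boldsymbol\beta),\qquad \operatorname{Var}N\le c\,\mathbb EN. \tag{4}$$

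The current request fits unless $N\ge\theta C-c+1$. If it fits and is for product $i$, it brings expected revenue at least $R_i(x_i^t)$. Put $\sigma=1-(c-1)/(\theta C)$. By Markov's inequality, $H(x)$ earns at least

$$\theta\sum_t v_t(x)\Big(1-\frac{\kappa}{\sigma}\,\ell_t(x,\boldsymbol\beta)\Big)^+ . \tag{5}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\theta$,*

$$F_\theta\ge\frac{\sigma}{4\kappa}\,\theta Z^*\ge\frac{\sigma}{4\kappa}V_\theta .$$

*In particular, $F_\theta\ge V_\theta/(4\kappa)$ for unit-size requests. If $\mathcal U^b$ is a product set, then $F_\theta\ge V_\theta/(16\kappa)$ for arbitrary sizes.*

*Proof.* Take $q=\sigma/(2\kappa)$. By (1), (5) and (3), the policy $H(qx^*)$ earns at least

$$\theta q\sum_t v_t(x^*)\big(1-\tfrac12\ell_t(x^*,\boldsymbol\beta)\big)\ge\tfrac12\theta q\,v(x^*)\ge\frac{\sigma}{4\kappa}\theta Z^*. \tag{6}$$

For the last claim, split the products into those with $c_i\le\theta C/2$ and the rest. If only one class is offered, a request fits whenever $N\le\theta C/2$. (For the large class, this event forces $N=0$.) So (5) and (6) hold within each class with $1/2$ in place of $\sigma$. Now $Z(\boldsymbol\beta)$ is at most the sum of its values for the two classes. For a product set, the two infima can be taken separately. Hence one class has benchmark at least $Z^*/2$, and we offer only that class. □

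With large capacity, an improvement comes from hiding the thinning factor from the choice of distribution. Let

$$\gamma=\sqrt{1+\kappa^2}-\kappa,\qquad\text{so that}\qquad 1-\gamma^2=2\kappa\gamma .$$

**Theorem 2.** *Under Assumptions 1 and 2, let $\delta=c/(\theta C)\le1/27$. Then*

$$M_\theta\ge(1-3\delta^{1/3})\,\gamma\,\theta Z^*\ge(1-3\delta^{1/3})\,\gamma\,V_\theta .$$

*Proof.* Put $b=2\gamma^2/(1+\gamma^2)$. Let $Y$ equal $1$ with probability $b$, and have density $by$ on $(1,1/\gamma)$. The total mass is $b+b(\gamma^{-2}-1)/2=1$. For every $L\ge0$,

$$\mathbb E\big[Y^{-1}\,\mathbb I\{Y\ge L\}\big]\ge b\,(1/\gamma-L). \tag{7}$$

Indeed, the left side is $b/\gamma$ for $L\le1$, equals the right side for $1<L\le1/\gamma$, and is zero for larger $L$.

Draw $Y$ once and use $H(qx^*)$ with $q=(1-2\delta^{1/3})/Y$. Suppose that $Y\ge\kappa\ell_t(x^*,\boldsymbol\beta)$. Then (4) gives $\mathbb EN\le(1-2\delta^{1/3})\theta C$ in period $t$. By Chebyshev's inequality,

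$$\mathbb P(N>\theta C-c)\le\frac{\delta}{(2\delta^{1/3}-\delta)^2}\le\delta^{1/3}.$$

Applying (7) with $L=\kappa\ell_t(x^*,\boldsymbol\beta)$, the expected revenue is at least

$$(1-3\delta^{1/3})\,\theta\,b\sum_t v_t(x^*)\big(1/\gamma-\kappa\ell_t(x^*,\boldsymbol\beta)\big). \tag{8}$$

By (3), the sum is at least $(1/\gamma-\kappa)v(x^*)$. Finally, $1/\gamma-\kappa=(1+\gamma^2)/(2\gamma)$, so $b(1/\gamma-\kappa)=\gamma$. □

**Remark 1.**

i) The constants do not depend on $n$, $T$, $\tau$ or the diameter of $\mathcal U^b$.

ii) By Proposition 1, the guarantees also hold against the worst-case revenue of a provider who is told the true distributions.

iii) For a finite price set containing a null price, let $R_i$ be the concave envelope of the points $(\underline a_i(p),p\,\underline a_i(p))$. Each $x_i^t$ is then implemented by a lottery over two prices, drawn independently for each request. The proofs above are unchanged.

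## 4 Data-Driven Ambiguity Sets and Computation

For known demand, the robust deterministic approximation of Doan et al. (2020) is

$$Z^D=\max\{v(x):\ \ell_t(x,\boldsymbol\beta)\le1\ \text{for all }t\text{ and all }\boldsymbol\beta\in\mathcal U^b\}.$$

Their data-driven set $\mathcal U_i^b$ contains the tail functions within distance $\Gamma^K$ of an empirical tail $\hat\beta_i$ in the maximum norm, and within distance $\Gamma^W$ in the sum norm. We determine the order of the worst-case loss of this approximation.

**Proposition 2.** *Let $\kappa=1$ and $\tau\ge2$. If Assumptions 1 and 2 hold and $\mathcal U^b$ is a product set, then*

$$Z^D\le Z^*\le(2\lceil\log_2\tau\rceil+1)\,Z^D .$$

*There are instances with unit sizes and Kolmogorov–Wasserstein sets on which, for every $\theta$, the policy of any optimal plan for $Z^D$ earns only $O(1/\log\tau)\,F_\theta$.*

*Proof.* The first inequality is immediate. For the second, let $D=\lceil\log_2\tau\rceil$ and $\bar\beta_i(u)=\max_{\beta_i\in\mathcal U_i^b}\beta_i(u)$. For $k=1,\dots,D$, take the largest $u$ with $\bar\beta_i(u)\ge2^{-k}$, and choose $\beta_i^k\in\mathcal U_i^b$ attaining the maximum there. Let $\tilde\beta_i$ be the average of these $D$ functions, so that $\tilde{\boldsymbol\beta}\in\mathcal U^b$.

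Suppose $\bar\beta_i(u)\ge2^{-D}$, and take the least $k\ge1$ with $\bar\beta_i(u)\ge2^{-k}$. Tail functions are nonincreasing, so

$$\bar\beta_i(u)\le2^{1-k}\le2\beta_i^k(u)\le2D\tilde\beta_i(u).$$

Otherwise $\bar\beta_i(u)<1/\tau$. Thus $\ell_t(x,\boldsymbol\beta)\le2D\ell_t(x,\tilde{\boldsymbol\beta})+1$ for all $\boldsymbol\beta\in\mathcal U^b$. Dividing an optimal plan for $Z(\tilde{\boldsymbol\beta})$ by $2D+1$ makes it feasible for $Z^D$, which proves the bound.

For the instances, take $n=T=\tau$ and $C=1$. Product $t$ arrives only in period $t$, with $r_t^t=1$. Let $a_i(p)=2(1-p)$ on $[1/2,1]$, let $\hat\beta_i(u)=0$ for $u\ge1$, and let $\Gamma^K=\Gamma^W=1$. Then $\mathcal U_i^b$ consists of all tails with $\sum_{u\ge1}\beta_i(u)\le1$.

Fix $t$. Each product $s<t$ may have $\beta_s(u)=1/(t-s)$ for $1\le u\le t-s$. So a plan feasible for $Z^D$ satisfies $\sum_{s<t}x_s^s/(t-s)\le1$. Summing over $t$ gives $\sum_s x_s^s\ln(T-s+1)\le T$. Treating the indices $s>T-\sqrt T$ separately, we obtain

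$$Z^D\le 2T/\ln T+\sqrt T+1 .$$

The corresponding policy earns at most $\theta Z^D$. In contrast, the constant plan $x\equiv1/4$ has $v_t=7/32$ and $\sum_t\ell_t(x,\boldsymbol\beta)\le T/2$ for every $\boldsymbol\beta\in\mathcal U^b$. By (5), it earns at least $7\theta T/64$. □

**Remark 2.** The example shows that $Z^D$ need not bound $V_1$ from above, contrary to Proposition 1 of Doan et al. (2020). For $\theta=1$, the same estimates hold under their feasibility rule. Their argument treats the mean prices of a policy as independent of the true distribution. We do not use that result.

In place of $Z^D$, inequality (5) suggests the formulation

$$\max_{x,\ 0\le y_t\le v_t(x)}\ \ \min_{\boldsymbol\beta\in\mathcal U^b}\ \sum_t y_t\Big(1-\frac\kappa\sigma\,\ell_t(x,\boldsymbol\beta)\Big). \tag{9}$$

For any feasible $(x,y)$, the objective times $\theta$ is a certified worst-case revenue of $H(x)$. By (6), the optimal value is at least $\sigma Z^*/(4\kappa)$. Problem (9) is nonconvex, and we do not claim that it can be solved efficiently. Mixed policies can be computed by online learning, in the manner of Ben-Tal et al. (2015).

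**Proposition 3.** *Suppose Assumptions 1 and 2 hold, $Z^*>0$ and $\varepsilon\in(0,1)$. Mixed fixed-price policies attaining $1-\varepsilon$ times the bounds (6) and Theorem 2 can be found with $I=\lceil n\tau^3/\varepsilon^2\rceil$ solutions of the concave program (2) and $I$ Euclidean projections onto $\mathcal U^b$.*

*Proof.* Start from any $\boldsymbol\beta^1\in\mathcal U^b$. Given $\boldsymbol\beta^k$, let $x^k$ be optimal for $Z(\boldsymbol\beta^k)$, and define

$$f_k(\boldsymbol\beta)=\sum_t v_t(x^k)\,\ell_t(x^k,\boldsymbol\beta)\big/v(x^k).$$

Obtain $\boldsymbol\beta^{k+1}$ by a projected gradient ascent step on $f_k$.

Each $f_k$ is linear, with nonnegative coefficients summing to at most $G=\tau$. The diameter of $\mathcal U^b$ is at most $\Delta=\sqrt{n\tau}$. With step size $\Delta/(G\sqrt I)$, the regret bound for online gradient ascent (Zinkevich 2003) states that

$$\sum_{k\le I}f_k(\boldsymbol\beta)\le\sum_{k\le I}f_k(\boldsymbol\beta^k)+\Delta G\sqrt I\qquad\text{for all }\boldsymbol\beta\in\mathcal U^b.$$

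Since $f_k(\boldsymbol\beta^k)\le1$, the right side is at most $(1+\varepsilon)I$.

Now let $x$ equal $x^k$ with probability proportional to $1/v(x^k)$. Then

$$\mathbb E\,v(x)\ge Z^*,\qquad \mathbb E\sum_t v_t(x)\ell_t(x,\boldsymbol\beta)\le(1+\varepsilon)\,\mathbb E\,v(x).$$

Use $x$ instead of $x^*$ in (6) and (8), and take expectations. Each bound loses at most a factor $1-\varepsilon$, where for (8) we use $b\kappa\le\gamma$. □

## 5 Worst-Case Instances

**Theorem 3.** *Let $\kappa\ge1$ and $\varepsilon>0$.*

*(i) There is an instance satisfying Assumptions 1 and 2, with unit sizes, affine acceptance functions and a polytope $\mathcal U^b$, such that*

$$\limsup_{\theta\to\infty}\frac{F_\theta}{V_\theta}\le\frac1{4\kappa}+\varepsilon,\qquad \limsup_{\theta\to\infty}\frac{M_\theta}{V_\theta}\le\sqrt{1+\kappa^2}-\kappa+\varepsilon .$$

*(ii) For $\kappa=1$, there is an instance of the same kind in which $\mathcal U^b$ is a product set and $\limsup_\theta M_\theta/V_\theta\le\sqrt2-1+\varepsilon$.*

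The idea is to divide time into nested blocks. At one unknown level, the first few products of a block may fill the system until the block ends. A provider who learns the level skips those products. A fixed-price policy sells at a nearly even rate at most levels, and so cannot avoid them.

### 5.1 Construction

Fix an integer $W\ge10$, and put $\eta=1/W$, $B=W^5$ and $J=W^{13}$. Constants in $O(\eta)$ depend only on $\kappa$. Let $m=1$ in case (i), and $m=J^3B^{2J}W^5$ in case (ii).

**Slots and blocks.** A *slot* is a string $z=(d_1,e_1,\dots,d_J,e_J,f)$ with $d_j,e_j\in\{1,\dots,B\}$ and $f\in\{1,\dots,m\}$. Slots are ordered lexicographically. There are $n=B^{2J}m$ slots, and equally many products.

- A *$j$-group*, for $j\le J+1$, consists of all slots with given first $2j-2$ digits.
- A *$j$-block*, for $j\le J$, consists of all slots with given first $2j-1$ digits. Each $j$-group contains $B$ such blocks.
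- The *head* of a $j$-block is its part with $e_j=1$, which has $h_j=n/B^{2j}\ge m$ slots. The rest is its *body*.

**Demand.** Let $C=c_i=1$. Prices lie in $[1-\eta,1]$. Each product has acceptance function either $\bar a(p)=(1-p)/\eta$ or $\underline a=\bar a/\kappa$, and all combinations are allowed.

Let $\pi_1,\dots,\pi_K$ be bijections from slots to products. In case (i) we take $K=1$, and in case (ii) we take all $K=n!$ bijections. Choose $\rho$ such that $1/\rho$ is an integer and

$$3\kappa KnW\rho\le\eta^2/J. \tag{10}$$

A *season of type $k$* runs through the slots in order. Slot $z$ has $\rho^{-2k}$ active periods, followed by equally many idle periods. In its active periods only product $\pi_k(z)$ arrives, with probability $\kappa\rho^k$. We call $\rho^{-k}$ the *volume* of the slot. Under $\underline a$ and the lowest price, the slot has $\theta\rho^{-k}$ willing requests in expectation.

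Put $\tau=2n\rho^{-2K}$. In period 1, each product arrives with probability $1/n$. Then come $\rho^{k-K}$ seasons of type $k$ for each $k$, and each season is preceded by $\tau$ idle periods. All types have the same total volume. The overall volume is $\Lambda=Kn\rho^{-K}\ge W$.

**Service times.** A *profile* is a vector in $[0,W]^B$ with average at most one. A *$j$-attack* assigns a profile to each $j$-group, and thereby a *strength* $w(A)$ to each $j$-block $A$. For $z\in A$, put

$$\omega(z)=\frac{w(A)}{h_j}\ \text{ in the head},\qquad \omega(z)=\frac{\eta}{JBh_j}\ \text{ in the body}.$$

The attack determines the service time distribution of product $i$ as follows. For each $k$, let $z=\pi_k^{-1}(i)$, and let $g$ be the number of slots after $z$ in its $j$-block. With probability $\rho^k\omega(z)$, the request makes a *$k$-stay* of $(2g+1)\rho^{-2k}$ periods. With the remaining probability it stays for one period. By (10), this is a valid distribution.

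A $k$-stay that starts in a season of type $k$ covers all remaining active periods of its block. It ends before the next block starts.

We single out the profile $w^\circ$ given by

$$w_d^\circ=\frac{u_d}{\gamma\kappa}\,\mathbb I\{u_d\ge\gamma\},\qquad u_d=\frac{d-1}{B}.$$

Its entries are at most $1+\sqrt2$. Its average is at most $\int_\gamma^1u\,du/(\gamma\kappa)=1$.

In case (i), $\mathcal U^b$ is the convex hull of all attacks at all levels. In case (ii), we keep only the $J$ attacks that use $w^\circ$ in every group. There $\mathcal U_i^b$ is the convex hull of the resulting $J$ distributions of product $i$, and $\mathcal U^b=\prod_i\mathcal U_i^b$.

**Strays.** A request in a season of type $k$ is a *stray* if it does not make a $k$-stay. Suppose all willing strays were admitted, and consider the expected number in service in any period, divided by $\theta$.

- One-period stays contribute at most $\kappa\rho$.
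- Each $k'>k$ contributes at most $\kappa n\rho^{-k}\cdot W\rho^{k'}\le\kappa nW\rho$.
- Each $k'<k$ contributes at most $\kappa\rho^k\cdot2n\rho^{-2k'}\cdot W\rho^{k'}\le2\kappa nW\rho$.

By (10), the total is at most $\eta^2/J$, for all prices and all distributions in the ambiguity sets.

### 5.2 Revenue of Dynamic Policies

**Lemma 2.** *For every $\boldsymbol\beta\in\mathcal U^b$, there is a feasible plan in (2) that sells nothing in period 1 and has revenue at least $(1-8\eta)\Lambda$.*

*Proof.* Under $\boldsymbol\beta$, product $i$ follows a $j$-attack with some probability $\lambda_j^i$. In case (i), these weights do not depend on $i$, and one attack per level suffices, because a mixture of $j$-attacks is a $j$-attack. Let $\lambda_j$ be the average of $\lambda_j^i$ over all products. Let $w_j(z)$ be the strength of the $j$-block containing $z$.

Call type $k$ *typical* if, for every $j$ and every $j$-block, the average of $\lambda_j^{\pi_k(z)}$ over the head is at most $\lambda_j+\eta/(JW)$. In case (i), the only type is typical. In case (ii), take a uniformly random bijection. Each head average has mean $\lambda_j$ and variance at most $1/m$, and there are at most $JB^{2J}$ blocks. By Chebyshev's inequality and the choice of $m$, all but a fraction $\eta$ of the types are typical.

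Call level $j$ *heavy* if $\lambda_j>\eta^4$, and *light* otherwise. Define

$$G_j(z)=\sum_{l\le j,\ l\text{ light}}\lambda_l\,w_l(z).$$

Discard slot $z$ if it lies in a head at a heavy level, or if $G_J(z)>1+\eta$.

The first rule discards at most a fraction $\eta^{-4}/B=\eta$ of the slots. For the second, let $z$ be uniform, and let $\bar w_l(z)\le1$ be the average strength in its $l$-group. The variables $w_l-\bar w_l$ are martingale differences, each with variance at most $\mathbb E\,w_l^2\le W$. Moreover,

$$G_J\le1+\sum_{l\text{ light}}\lambda_l(w_l-\bar w_l),$$

and the sum has variance at most $\eta^4W=\eta^3$. So the second rule also discards at most a fraction $\eta$.

Post the lowest price in the retained slots of seasons of typical types, and sell nothing elsewhere. During slot $z$ of such a season of type $k$, every $k$-stay in service comes from a block containing $z$. The bodies contribute load at most $\eta/J$ per level.

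The head at level $j$ contributes nothing if $j$ is heavy. It also contributes nothing if $G_j(z)>1+\eta$, because $G_j$ is constant on the block and $G_j\le G_J$, so the whole block was discarded. Each remaining head contributes at most $\lambda_jw_j(z)+\eta/J$. Since $G_j(z)$ is nondecreasing in $j$, the heads contribute at most $1+2\eta$ in total.

Including strays, the load is at most $1+4\eta$. Between seasons, only strays remain. Dividing the plan by $1+4\eta$ makes it feasible, with revenue at least

$$\frac{(1-\eta)^2(1-2\eta)}{1+4\eta}\,\Lambda\ge(1-8\eta)\Lambda.\qquad\square$$

**Lemma 3.** $\liminf_{\theta\to\infty}V_\theta/\theta\ge(1-8\eta)\Lambda$.

*Proof.* Post the lowest price in period 1. Every willing request fits, and all of them leave before the first season. Let $\hat{\boldsymbol\beta}$ be a point of $\mathcal U^b$ closest to their empirical tail functions.

Fix $\xi\in(0,1/2)$. By Chebyshev's inequality, the following holds with probability tending to one, uniformly in $(\boldsymbol a,\boldsymbol\beta)$. The sales counts identify each $a_i\in\{\underline a,\bar a\}$, and $\tau\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le\xi$.

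Take the plan of Lemma 2 for $\hat{\boldsymbol\beta}$, and multiply it by $1-2\xi$. Post the prices that produce these acceptance probabilities under the identified $\boldsymbol a$. They are at least as high as the corresponding prices under $\underline a$. By (1), the true load is at most $1-\xi$, so by Chebyshev's inequality the blocking probability tends to zero. Letting $\xi\to0$ proves the claim. □

### 5.3 Revenue of Fixed-Price Policies

Fix a fixed-price policy. For slot $z$ of a given season, let $\alpha(z)\in[0,1]$ be the average of $\bar a(p)$ over its active periods.

We pair a $j$-attack with acceptance function $\bar a$ for the products in heads of $j$-blocks, and $\underline a$ for all others. This is well defined: in case (i) each product has one slot, and in case (ii) $\bar a=\underline a$. All terms $o(1)$ and $O(\sqrt\theta)$ below are uniform over policies and attacks.

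**Lemma 4.** *Under a $j$-attack, let a $j$-block in a season of type $k$ have strength $w$, and let $\alpha_0$ be the average of $\alpha$ over its head. If $\kappa\alpha_0w\ge1$, then the expected revenue from its body is at most $(\eta+o(1))\theta$ times the volume of the block.*

*Proof.* Let $X$ count the willing requests in the head that would make $k$-stays. Then

$$\theta\le\mathbb EX=\theta\kappa\alpha_0w\le\kappa W\theta,$$

so $\mathbb E(\theta-X)^+=O(\sqrt\theta)$. Let $X'$ be the maximum, over the periods of the block, of the number of willing strays that would be in service. The bound on strays gives $\mathbb EX'\le\theta\eta^2/J+O(\sqrt\theta)$.

Either all $X$ requests are admitted, or one of them finds the system full. At that moment, the system contains only strays and $k$-stays from this head. In both cases, the $k$-stays from the head leave at most $(\theta-X)^++X'$ units for the remaining active periods of the block.

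The $k$-stays from the body are all in service in the last active period, so their number is at most $(\theta-X)^++X'$. Each admitted body request makes a $k$-stay with probability $\rho^k\eta/(JBh_j)$, independently of its admission. Therefore the expected number of admitted body requests is at most

$$\big(\theta\eta^2/J+O(\sqrt\theta)\big)\,\frac{JBh_j}{\rho^k\eta}=(\eta+o(1))\,\theta\,Bh_j\rho^{-k}.$$

Prices are at most one, and the block has volume $Bh_j\rho^{-k}$. □

*Proof of Theorem 3.* Choose a season with probability proportional to its volume, and a uniform slot in it. Let $Q_j$ be the average of $\alpha$ over the $j$-group of that slot. Then $Q_1,\dots,Q_{J+1}$ is a martingale in $[0,1]$, so

$$\sum_{j\le J}\mathbb E(Q_{j+1}-Q_j)^2\le1 .$$

Call a $j$-group *even* if each of its $B^2$ constituent $(j+1)$-groups has average within $\eta$ of its own. Let $\nu_j$ be the share of the volume that lies in uneven $j$-groups. Then $\nu_j\le B^2\eta^{-2}\,\mathbb E(Q_{j+1}-Q_j)^2$, and hence

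$$\frac1J\sum_{j\le J}\nu_j\le\frac{B^2}{\eta^2J}=\eta. \tag{11}$$

Consider an even $j$-group with average $Q$, and put $Q'=(Q-\eta)^+$. Each of its heads has average at least $Q'$, and each body has average at most $Q'+2\eta$. Under a $j$-attack, let $\varphi$ be the share of its blocks whose strength satisfies $\kappa Q'w<1$.

We measure revenue per unit of $\theta$ times the volume of the group. The heads earn at most $\kappa/B$, and Lemma 4 applies to the blocks not counted by $\varphi$. So the group earns at most

$$\varphi Q'+O(\eta)+o(1). \tag{12}$$

An uneven group earns at most $\kappa$ in the same units. Period 1 contributes at most $\theta\le\eta\theta\Lambda$ in total.

*Mixed policies, cases (i) and (ii).* Choose $j$ uniformly, and use $w^\circ$ in every $j$-group. If $Q'>0$, then $\kappa Q'w_d^\circ\ge1$ whenever $u_d\ge\gamma/Q'$. Thus $\varphi\le\gamma/Q'+1/B$, and $\varphi Q'\le\gamma+1/B$.

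By (11) and (12), every fixed-price policy earns at most $(\gamma+O(\eta)+o(1))\theta\Lambda$ on average over $j$. These $J$ attacks do not depend on the policy, so the same average bound holds for every mixed policy. Hence

$$M_\theta\le(\gamma+O(\eta)+o(1))\,\theta\Lambda .$$

*Fixed-price policies, case (i).* There is only one season, so the attack can be adapted to each group. By (11), we may choose $j$ with $\nu_j\le\eta$. Use the zero profile in uneven groups. In an even group, put $y=\min\{1,\kappa Q'\}$.

If $y<\eta$, use the zero profile, and note that $\varphi Q'\le\eta$. Otherwise give strength $1/y\le W$ to $\lfloor By\rfloor$ blocks and strength zero to the rest. This is a profile, and $\varphi\le1-y+1/B$. Therefore

$$\varphi Q'\le Q'(1-\kappa Q')^++\frac1B\le\frac1{4\kappa}+\frac1B .$$

By (12), $F_\theta\le(1/(4\kappa)+O(\eta)+o(1))\,\theta\Lambda$.

Dividing by the bound of Lemma 3 and taking $W$ large proves both parts. □

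### 5.4 Nonconvex Ambiguity Sets

**Proposition 4.** *For every $n\ge2$, there is an instance satisfying Assumption 1, with $\kappa=1$, unit sizes and $|\mathcal U^b|=n$, such that $\limsup_\theta M_\theta/V_\theta\le8/n$.*

*Proof.* Let $C=1$, $\tau=n^2$, and $a_i(p)=2(1-p)$ on $[1/2,1]$. In period 1, each product arrives with probability $1/n$, and then $\tau$ idle periods follow. After that, products $1,\dots,n$ arrive in turn, each with probability one for $n$ periods. Under $\boldsymbol\beta^j$, product $j$ stays for one period and all others stay for $\tau$ periods.

A policy can identify $j$ from period 1 with probability tending to one, and then sell only product $j$. So $V_\theta\ge(1-o(1))\theta n/2$.

For a fixed-price policy, let $\theta X_i\le\theta n$ be the expected number of willing requests for product $i$ after period 1. Under $\boldsymbol\beta^j$, period 1 and the products other than $j$ yield at most $2\theta$.

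If $\sum_{i<j}X_i\ge2$, then with probability $1-o(1)$ the system is full before product $j$ arrives. The values $X_j$ of the remaining indices sum to at most $n+2$. So the average revenue over $j$ is at most $(3+2/n+o(1))\theta\le(4+o(1))\theta$. This bound passes to mixed policies. □

## 6 Conclusion and Future Research

We determined the worst-case performance of fixed-price policies under convex ambiguity of service times, for concave revenue functions. With known demand and unit sizes, fixed prices secure one quarter of the maximin revenue. One initial random draw raises this to $\sqrt2-1$ at large capacity. Both constants are tight over convex sets, and so are their extensions to ambiguous demand. The guarantees come from protecting capacity on a revenue-weighted average over the periods.

Three questions remain. For product sets with known demand and unit sizes, we have only located the best constant for unmixed policies in $[1/4,\sqrt2-1]$. Our tight instances are very large and specially built, so Kolmogorov–Wasserstein sets may admit better constants. Finally, we do not know whether an unmixed policy meeting Theorem 1 can be computed in polynomial time.
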